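# ANCHORING TUNES THE LEARNING RATE: OPTIMAL STABILITY–PLASTICITY TRADE-OFFS FROM INITIALIZATION ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plasticity-Anchored Initialization (PAI) starts each task from a mixture of the latest solution and the running mean of all earlier solutions, with weight $\beta$ on the mean. In experiments it sustains learning over thousands of tasks. Its existing analysis does not address plasticity, and it favors $\beta=1$ although the experiments favor an interior value.

We prove that on normalized weights, PAI tunes the effective learning rate. For any architecture, any nominal SGD step size and any stream of gradients bounded by $G$, each normalized block has long-run linearized regret $O(G\sqrt{K/\beta})$ per task of $K$ steps. Suppose further that the tasks share a convex basin, and their solutions have spread $D$ and move by $\delta$ per task. Then the long-run excess loss is

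$$O\!\left(\frac{G}{\sqrt K}\Big(\sqrt\beta\,D+\frac{1-\beta}{\sqrt\beta}\,\delta\Big)\right).$$

At $\beta=\delta/D$ this is $O(G\sqrt{D\delta/K})$, which we show is optimal among all gradient-based learners. Both memories are needed: $\beta=0$ can lose $\Omega(GD)$, and $\beta=1$ can lose $\Omega(GD/\sqrt K)$. We also give guarantees for smooth nonconvex tasks. Our only addition to PAI is a norm floor, which leaves the network function unchanged.

## 1 INTRODUCTION

A network trained on one task after another gradually loses the ability to learn (Ash & Adams, 2020; Dohare et al., 2024). For normalized weights, one cause is well understood. Every SGD step lengthens the weight vector, and a longer vector turns more slowly. Weight decay or projection stops this growth, but it imposes an effective learning rate of its own. A rate that suits rapidly changing tasks will keep disturbing a solution that the tasks share.

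PAI (Anonymous, 2027) has no shrinkage coefficient and no target norm. It only mixes past solutions. Its authors report lasting plasticity, with the best accuracy at $\beta=0.85$. They prove a generalization-gap bound that is minimized at $\beta=1$, and they note that it does not control plasticity. This leaves the main question open:

*Can mixing past solutions keep a network trainable indefinitely, and make it only as plastic as its tasks require?*

We answer yes for normalized networks trained by SGD. Our **main contributions** are:

- **A balance law.** Training increases the fourth power of the weight norm, and averaging decreases it. The balance ties the effective learning rate to the distance that tasks move the weights (Lemma 4.4).
- **Lasting plasticity in any architecture.** Every normalized block satisfies its own regret bound, with no factor that grows with the number of tasks (Theorem 4.5). For smooth nonconvex tasks we also bound the gradient norm (Theorem 4.9).
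- **The optimal trade-off.** In a common basin, PAI with an interior $\beta$ attains the minimax excess loss up to a constant. Either anchor alone, or a fixed starting norm, can be worse by an unbounded factor (Theorems 4.7 and 4.8).

## 2 RELATED WORK

**Normalization and plasticity.** The effective learning rate $\eta/\|w\|^2$ appears in van Laarhoven (2017). Arora et al. (2019) prove that norm growth lowers it automatically on a single task, and we use their Pythagorean identity. That mechanism cannot raise the rate. Lyle et al. (2024) link its decay to plasticity loss and hold the norm fixed, and Kosson et al. (2024) study the equilibrium created by weight decay.

**Averaging.** At $\beta=1$, PAI has the form of Reptile (Nichol et al., 2018) and Lookahead (Zhang et al., 2019). Its interpolation resembles Schedule-Free learning (Defazio et al., 2024). The closest observation to ours is by Defazio (2026), who reports that averaging shrinks weight norms and raises the effective learning rate, and proposes a correction. We prove that, across tasks, this effect supplies the right rate.

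**Step-size adaptation and meta-learning.** Carmon & Hinder (2022) choose a step size by solving an equation of the form "step size equals distance travelled over root sum of squared gradients"; see also Ivgi et al. (2023). PAI satisfies an averaged version of this equation without computing either side. Khodak et al. (2019) obtain task-averaged regret $O(GD\sqrt K)$ for convex losses by learning the step size with a separate algorithm. They need the task optima or a quadratic-growth condition. Denevi et al. (2020) use coin betting and pay a logarithmic factor.

The order $\sqrt{D\delta}$ is familiar from Euclidean dynamic regret. There it is reached with tuned step sizes (Zinkevich, 2003) or, up to logarithms of the horizon, with a wavelet ensemble (Zhang et al., 2023). What is new here is that a linear initialization rule with one extra stored model reaches it under an untuned optimizer. Our minimax lower bound follows the epoch construction of Besbes et al. (2015).

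## 3 METHODOLOGY

**Problem Setup.** Write $\hat w=w/\|w\|$. A *normalized block* is a group of weights $w\in\mathbb R^d$, $d\ge2$, on which the loss depends only through $\hat w$. Examples are a filter followed by batch normalization and a matrix followed by layer normalization. Its stochastic gradient has the form $v/\|w\|$, where $v\perp w$ is the gradient at $\hat w$.

Throughout, we assume $v\perp w$ and $\|v\|\le G$. Unless stated otherwise, the gradients are otherwise arbitrary. This allows ReLU networks of any depth, mini-batches, replay, and adversarial tasks. Other parameters may be trained in any way.

### 3.1 Plasticity from the Perspective of the Norm

An SGD step $w^+=w-\eta v/\|w\|$ satisfies

$$\|w^+\|^2=\|w\|^2+\|w^+-w\|^2,\qquad \|w^+\|^4=\|w\|^4+2\eta^2\|v\|^2+\|w^+-w\|^4. \tag{1}$$

Under warm starting, $\|w\|^4$ therefore accumulates every squared gradient. If the gradients do not die out, the effective learning rate tends to zero.

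### 3.2 The Algorithm

Fix $\eta>0$, $\beta\in(0,1]$ and a floor $r>0$. Let $c_t\in(0,1]$ be nonincreasing, with $c_t\to0$ and $C_T:=\sum_{t\le T}c_t\to\infty$. The original algorithm uses $c_t=1/t$.

**Algorithm 1 (PAI on one block).** Set $x_1=z_1=w_0\ne0$. For $t=1,2,\dots$:

1. Form $y_t=(1-\beta)z_t+\beta x_t$.
2. Start from $w_{t,0}=\max(\|y_t\|,r)\,\hat y_t$, with $\hat y_t:=\hat z_t$ if $y_t=0$.
3. For $0\le k<K$, set $w_{t,k+1}=w_{t,k}-\eta v_{t,k}/\|w_{t,k}\|$.
4. Set $z_{t+1}=w_{t,K}$ and $x_{t+1}=(1-c_t)x_t+c_tz_{t+1}$.

Setting $\beta=0$ gives warm starting. Step 2 avoids the singularity at the origin and caps the effective learning rate at $\gamma:=\eta/r^2$. It can only lower that rate, so it is not the source of plasticity.

### 3.3 Discussion

SGD moves along tangents to a sphere, which increases the norm. Averaging moves along chords, which decreases it. If the effective rate is too small, the steps within a task point the same way. The chord is then long compared with the accumulated squared steps, so the norm falls and the rate rises. If the rate is too large, the steps cancel and the norm grows. The next section makes this intuition precise.

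## 4 THEORETICAL ANALYSIS

**Setup.** We average over tasks with the anchor's own weights:

$$\langle q_t\rangle=\frac1{C_T}\sum_{t=1}^Tc_t\,\mathbb E q_t .$$

For $c_t=1/t$ this is the logarithmic average. For $c_t=1/\log(t+2)$ and bounded $q_t$, it agrees asymptotically with the ordinary average. The symbol $o(1)$ denotes a term that vanishes as $T\to\infty$, uniformly over streams. Put

$$A_t=\sum_k\|v_{t,k}\|^2,\quad \Lambda_0=2\gamma^{-2}+\gamma^2G^4,\quad \bar A=4\langle A_t\rangle+\Lambda_0,\quad \Lambda=4KG^2+\Lambda_0 .$$

Thus $\bar A\le\Lambda$. The step size enters the limiting bounds only through $\Lambda_0$, which does not depend on $K$.

**Definition 4.1 (Task similarity).** For unit targets $u_t$ and a fixed unit center $\bar u$, let

$$D^2=\langle\|u_t-\bar u\|^2\rangle,\qquad \delta^2=\langle\|u_{t+1}-u_t\|^2\rangle,\qquad \Phi=\sqrt\beta\,D+\frac{1-\beta}{\sqrt\beta}\,\delta .$$

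Some results concern task losses $f_t$. In those results, $f_t$ and its minimizer $u_t$ may depend on the past but are fixed when task $t$ begins. We write $\bar v$ for the conditional mean of $v$, and define the excess loss

$$\mathcal E_T=\Big\langle \frac1K\sum_{k<K}\big(f_t(w_{t,k})-f_t(u_t)\big)\Big\rangle .$$

**Assumption 4.2 (Common basin).** The model is one block. The cone $\mathcal C=\{w:\angle(w,\bar u)\le\pi/4\}$ contains $w_0$ and every $u_t$. For $w\in\mathcal C$:

- (a) $0\le f_t(w)-f_t(u_t)\le2\,\bar v\cdot(\hat w-u_t)$.
- (b) If $\angle(w,\bar u)\ge\pi/6$, then every gradient sample satisfies $-v\cdot\bar u\ge\|v\|/8$.

Condition (a) holds for unbiased subgradients of losses that are geodesically convex on the spherical cap, because $\theta\le2\sin\theta$ on $[0,\pi/2]$. Condition (b) is used only to keep the iterates in the basin.

**Assumption 4.3 (Smooth tasks).** The model consists of $B$ normalized blocks. Each $f_t$ is $C^2$, takes values in $[0,U]$, and has Hessian norm at most $L$ wherever all blocks have unit length. The gradient samples are unbiased, with variance at most $\sigma^2$.

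The key lemma needs neither assumption. Let

$$h_t=z_{t+1}-x_t,\qquad m_t=\max(\|z_{t+1}\|,\|x_t\|),\qquad Q_t=m_t^2\|h_t\|^2 .$$

**Lemma 4.4 (Balance law).** For every stream,

$$\big\langle\|z_{t+1}\|^2-\|y_t\|^2\big\rangle=\beta(2-\beta)\langle\|h_t\|^2\rangle+o(1), \tag{2}$$

$$\langle Q_t\rangle\le4\eta^2\bar A/\beta+o(1). \tag{3}$$

Take $\beta=1$, suppose the floor is inactive, and write $g=v/\|w\|$ for the raw gradient. Then (2) reads

$$\eta^2\Big\langle\sum_k\|g_{t,k}\|^2\Big\rangle=\langle\|z_{t+1}-y_t\|^2\rangle+o(1).$$

This is the distance-over-gradients equation. Since $\eta$ is fixed, it is the weight norm that adjusts to satisfy it.

**Theorem 4.5 (Every block of every network).** For any stream and any unit targets, even targets chosen in hindsight, let $R_t=\sum_kv_{t,k}\cdot(\hat w_{t,k}-u_t)$. Let $D_z^2=\langle\|\hat z_{t+1}-\bar u\|^2\rangle$ be the squared spread of the learned solutions. Then

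$$\langle R_t\rangle\le4\sqrt{\bar A}\,\big(\Phi+15\sqrt\beta\,D_z\big)+o(1).$$

Since $D,\delta,D_z\le2$, the regret per task is always $O(G\sqrt{K/\beta})$ for $K\ge\Lambda_0/G^2$. Each block also benefits from its own gradient scale and its own task similarity.

The term $D_z$ depends on the run. A growth condition removes it, even when the blocks are coupled.

**Corollary 4.6 (End-of-task loss).** Consider $B$ blocks, indexed by $b$. Suppose that before each step the task ends independently with probability $1/(K+1)$, so its mean length is $K$. Suppose that for some $\mu,\kappa>0$, every iterate satisfies

$$f_t(w)-f_t(u_t)+\mu\sum_b\|\hat w_b-u_{t,b}\|^2\le\kappa\sum_b\bar v_b\cdot(\hat w_b-u_{t,b}).$$

Then

$$\langle f_t(z_{t+1})-f_t(u_t)\rangle\le\sum_b\left(\frac{64\kappa\sqrt{\Lambda_b}}{K}\,\Phi_b+\frac{900\kappa^2\beta\Lambda_b}{\mu K^2}\right)+o(1).$$

In a common basin, no growth condition is needed and the additive term disappears.

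**Theorem 4.7 (Stability–plasticity trade-off).** Under Assumption 4.2, if $\gamma G\le1/4$, then

$$\mathcal E_T\le16\sqrt\Lambda\,\Phi/K+o(1).$$

In particular, let $K\ge\Lambda_0/G^2$, $D\le D_0$ and $\delta\le\delta_0$, where $0<\delta_0\le D_0$. Then $\beta=\delta_0/D_0$ gives

$$\limsup_T\mathcal E_T\le72\,G\sqrt{D_0\delta_0/K}.$$

**Theorem 4.8 (Lower bounds).** Let $0<\delta_0\le D_0\le1/2$, $K\ge2$ and $\gamma G\le1/4$. Each statement below holds on some stream in $\mathbb R^2$ that satisfies Assumption 4.2 with $D\le D_0$ and $\delta\le\delta_0$.

1. Every learner that chooses its iterates from the observed gradients, with unlimited memory, has $\liminf\mathcal E_T\ge\frac1{46}G\sqrt{D_0\delta_0/K}$.
2. Warm starting has $\liminf\mathcal E_T\ge GD_0/4$.
3. PAI with $\beta=1$ has $\liminf\mathcal E_T\ge GD_0/(48\sqrt K)$.
4. On identical tasks, SGD started at the same norm in every task has $\liminf\mathcal E_T>0$, whereas PAI has $\mathcal E_T\to0$.

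**Theorem 4.9 (Nonconvex tasks).** Under Assumption 4.3, let $\Gamma_t=\frac1K\sum_{k<K}\|\nabla f_t(\hat w_{t,k})\|^2$, where each block is normalized separately.

1. If $B=1$, then for an absolute constant $C$,
$$\langle\Gamma_t\rangle\le C\left(\frac{L\sigma}{\sqrt{\beta K}}+\frac{L^2+L\sqrt{\Lambda_0}}{\beta K}\right)+o(1).$$
2. For any $B$ and every individual task $t$,
$$\mathbb E\Gamma_t\le\frac1K\sqrt{\frac{\max_b\|w_{0,b}\|^4}{\eta^2}+\frac{(1+C_t)\Lambda}{\beta}}\;\Big(U+\frac{LB}4(1+\gamma^2G^2)\log(1+\gamma^2\Lambda)\Big).$$

Part 1 has the dependence on $K$ and $\sigma$ of tuned SGD (Ghadimi & Lan, 2013), over an unlimited number of tasks. For $c_t=1/t$, part 2 is $O(\log K\sqrt{(1+\log t)/K})$. A fixed gradient tolerance is therefore met on each of the first $\exp(\Omega(K/\log^2K))$ tasks.

**Why both anchors are needed.** The two terms of $\Phi$ are the two costs of anchoring. Pulling toward the mean discards part of what was just learned, which costs $\sqrt\beta D$. Pulling too weakly lets the norm grow until the block cannot follow the targets, which costs $(1-\beta)\delta/\sqrt\beta$. When consecutive tasks are much closer than typical pairs of tasks, Theorems 4.7 and 4.8 show that an interior $\beta$ has smaller worst-case loss than either endpoint.

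## 5 CONCLUSION

On normalized weights, averaging past solutions regulates the effective learning rate in both directions. It keeps regret bounded on arbitrary streams, and in a common basin it lets the excess loss vanish when tasks repeat. With two anchors it attains the minimax tracking rate in that basin, while the optimizer's step size stays fixed and untuned.

## A ANALYSIS FOR ARBITRARY STREAMS

### A.1 Setup and growth bounds

Dividing all weights and $r$ by $\sqrt\eta$, we may take $\eta=1$. Then $r^2=1/\gamma$. This appendix uses task lengths only through $\mathbb EA_t\le KG^2$, so it also covers random lengths. Put

$$V_t=\|z_{t+1}\|^2-\|y_t\|^2,\quad a_t=\|z_{t+1}\|^4-\|y_t\|^4,\quad H=\langle\|h_t\|^2\rangle,\quad \beta_t=\beta(1-c_t).$$

The norm is nondecreasing along $y_t,w_{t,0},w_{t,1},\dots,z_{t+1}$. The points $x_{t+1}$ and $y_{t+1}$ lie on the segment $[x_t,z_{t+1}]$, with

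$$x_{t+1}-x_t=c_th_t,\qquad y_{t+1}-x_{t+1}=(1-\beta)(1-c_t)h_t,\qquad z_{t+1}-y_{t+1}=\beta_th_t. \tag{4}$$

**Lemma A.1 (Growth).** We have $a_t\le4A_t+\Lambda_0$. Moreover, $\mathbb E\|x_t\|^4$ and $\mathbb E\|z_{t+1}\|^4$ are at most $\|w_0\|^4+(1+C_t)\Lambda/\beta$. For fixed task length, this also holds without expectations.

*Proof.* The floor adds at most $\gamma^{-2}$ to the fourth power of the norm. Each squared step is at most $\gamma G^2$, and the squared steps sum to at most $V_t\le\sqrt{a_t}$. By (1),

$$a_t\le\gamma^{-2}+2A_t+\gamma G^2\sqrt{a_t}\le\gamma^{-2}+2A_t+\tfrac12a_t+\tfrac12\gamma^2G^4 .$$

This proves the first claim.

Let $X_t=\mathbb E\|x_t\|^4$ and $Z_t=\mathbb E\|z_t\|^4$. Convexity gives

$$Z_{t+1}\le(1-\beta)Z_t+\beta X_t+\mathbb Ea_t \tag{5}$$

and $X_{t+1}\le(1-c_t)X_t+c_tZ_{t+1}$. Put $M_t=\|w_0\|^4+C_{t-1}\Lambda/\beta$. Since $\mathbb Ea_t\le\Lambda$, induction gives $X_t\le M_t$ and $Z_{t+1}\le M_t+\Lambda/\beta$. For fixed length, $a_t\le\Lambda$ surely, and the same induction applies to each path. □

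Summation by parts gives $|\langle q_{t+1}-q_t\rangle|\le2\max_{t\le T+1}|\mathbb Eq_t|/C_T$. Suppose $q_t$ grows at most quadratically in the states at times $t$ and $t+1$. By Lemma A.1 the maximum is then $O(\sqrt{C_T})$, so

$$\langle q_{t+1}-q_t\rangle=o(1). \tag{6}$$

### A.2 The balance law

*Proof of (3).* Drop the indices and let $p=(1-c)x+cz$. Put

$$\tau=(1-c)\|x\|^2+c\|z\|^2=\|p\|^2+c(1-c)\|h\|^2 .$$

Then

$$(1-c)\|x\|^4+c\|z\|^4-\|p\|^4=c(1-c)\Big[(\|z\|^2-\|x\|^2)^2+(\tau+\|p\|^2)\|h\|^2\Big].$$

Let $m'=\min(\|x\|,\|z\|)$. Since $\|h\|\le m+m'$ and $\tau\ge m'^2$, the bracket is at least $\big((m-m')^2+m'^2\big)\|h\|^2\ge Q/2$. Hence

$$X_{t+1}\le(1-c_t)X_t+c_tZ_{t+1}-\tfrac12c_t(1-c_t)\mathbb EQ_t. \tag{7}$$

Define weights backward in time by

$$\lambda_{T+1}=0,\qquad \pi_t=c_t+(1-c_t)\lambda_{t+1},\qquad\lambda_t=(1-\beta)\pi_t .$$

They lie in $[0,1]$. Because $c_t$ is nonincreasing, backward induction gives $\pi_t\le c_t/\beta$.

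Let $E_t=(1-\lambda_t)X_t+\lambda_tZ_t\ge0$. Since $(1-\lambda_{t+1})(1-c_t)=1-\pi_t$, applying (7) and then (5) yields

$$E_{t+1}\le E_t+\pi_t\mathbb Ea_t-\tfrac12c_t(1-\pi_t)\mathbb EQ_t .$$

Summing over $t$,

$$\tfrac12\sum_{t\le T}c_t(1-\pi_t)\mathbb EQ_t\le\|w_0\|^4+C_T\bar A/\beta .$$

We have $\pi_t\le1/2$ beyond an index that does not depend on $T$. The earlier terms $\mathbb EQ_t$ are bounded by Lemma A.1. This proves (3). □

Since $\|h_t\|^2\le2\sqrt{Q_t}$, the quantity $H$ is bounded. Cauchy–Schwarz also gives

$$\langle c_t\|h_t\|^2\rangle\le2\langle c_t\sqrt{Q_t}\rangle\le2\langle c_t^2\rangle^{1/2}\langle Q_t\rangle^{1/2}=o(1). \tag{8}$$

**Lemma A.2 (Smooth potentials).** If $\nabla F$ is $\ell$-Lipschitz, then $\langle\nabla F(x_t)\cdot h_t\rangle=o(1)$. If also $\nabla F(0)=0$, then

$$\langle F(z_{t+1})-F(y_t)\rangle\le\beta\ell H+o(1).$$

*Proof.* We have

$$|F(x_{t+1})-F(x_t)-c_t\nabla F(x_t)\cdot h_t|\le\tfrac{\ell}2c_t^2\|h_t\|^2 .$$

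Sum over $t$ and divide by $C_T$. The first claim follows from (8) and $\mathbb E|F(x_{T+1})|=O(\sqrt{C_T})$.

For the second claim, (6) lets us replace $y_t$ by $y_{t+1}$. By (4) and the mean value theorem,

$$F(z_{t+1})-F(y_{t+1})\le\beta_t\nabla F(x_t)\cdot h_t+\beta\ell\|h_t\|^2 .$$

Since $|\nabla F(x_t)\cdot h_t|\le\ell\sqrt{Q_t}$, (8) lets us replace $\beta_t$ by $\beta$. Now apply the first claim. □

*Proof of (2).* By (4),

$$\|z_{t+1}\|^2-\|y_{t+1}\|^2=2\beta_t\,x_t\cdot h_t+\beta_t(2-\beta_t)\|h_t\|^2 .$$

Average this identity, using (6), (8) and $\langle x_t\cdot h_t\rangle=o(1)$. □

### A.3 Similar solutions force small displacements

**Lemma A.3.** $H\le6D_z\langle Q_t\rangle^{1/2}+o(1)$.

*Proof.* Define a radial and an angular discrepancy by

$$s_t=\|z_{t+1}\|-\|x_t\|,\qquad q_t=\|x_t\|-x_t\cdot\hat z_{t+1}\ge0 .$$

Then $s_t+q_t=\hat z_{t+1}\cdot h_t$. Lemma A.2 gives $\langle\bar u\cdot h_t\rangle=o(1)$, so by Cauchy–Schwarz

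$$\langle s_t+q_t\rangle\le D_z\sqrt H+o(1).$$

The triangle inequality gives $\|x_{t+1}\|\le\|x_t\|+c_ts_t$, and therefore $\langle s_t\rangle\ge-o(1)$. Also,

$$\|z_{t+2}\|\ge\|y_{t+1}\|\ge y_{t+1}\cdot\hat z_{t+1}=\|z_{t+1}\|-\beta_t(s_t+q_t).$$

Subtracting the bound on $\|x_{t+1}\|$ gives $s_{t+1}\ge(1-c_t)\big((1-\beta)s_t-\beta q_t\big)$. The negative parts thus satisfy $s_{t+1}^-\le(1-\beta)s_t^-+\beta q_t$. By (6),

$$\langle s_t^-\rangle\le\langle q_t\rangle+o(1)\le\langle s_t+q_t\rangle+o(1).$$

Since $|s_t|=s_t+2s_t^-$, we obtain

$$\langle|s_t|+q_t\rangle\le3D_z\sqrt H+o(1).$$

Finally, $\|h_t\|^2=s_t^2+2\|z_{t+1}\|q_t\le2m_t(|s_t|+q_t)$. It follows that $\|h_t\|^6\le4Q_t(|s_t|+q_t)^2$. Taking cube roots and applying Hölder's inequality,

$$H^3\le4\langle Q_t\rangle\langle|s_t|+q_t\rangle^2\le36\langle Q_t\rangle D_z^2H+o(1).$$

The lemma follows, because $H^3\le\alpha H+\epsilon$ implies $H\le\sqrt\alpha+\epsilon^{1/3}$. □

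### A.4 From balance to regret

*Proof of Theorem 4.5.* Let $P(w)=\|w\|w$, whose derivative has operator norm $2\|w\|$.

**Step 1: sum the gradients within a task.** One step gives

$$P(w^+)-P(w)=-v+(\|w^+\|-\|w\|)w^+ .$$

The last term has norm at most $\|w^+\|^2-\|w\|^2$. The floor changes $P$ by a vector of norm $\|w_{t,0}\|^2-\|y_t\|^2$. Since $v\perp w$, we have $R_t=-\sum_kv_{t,k}\cdot u_t$, and so

$$R_t\le\big(P(z_{t+1})-P(y_t)\big)\cdot u_t+V_t .$$

By (2), $\langle V_t\rangle\le2\beta H+o(1)$. We now split $u_t=\bar u+(u_t-\bar u)$.

**Step 2: the center.** Away from the origin, $F(w)=P(w)\cdot\bar u$ has Hessian

$$\bar u\hat w^\top+\hat w\bar u^\top+(\hat w\cdot\bar u)(I-\hat w\hat w^\top).$$

Its gradient is therefore $3$-Lipschitz, and it vanishes at $0$. By Lemma A.2, the center contributes at most $3\beta H+o(1)$.

**Step 3: deviations from the center.** Let $N_t=P(y_t)-P(x_t)$. Then

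$$P(z_{t+1})-P(y_t)=[P(z_{t+1})-P(y_{t+1})]+[P(x_{t+1})-P(x_t)]+[N_{t+1}-N_t].$$

The map $P$ is $2m_t$-Lipschitz on $[x_t,z_{t+1}]$. By (4), the first two brackets have norms at most $2\beta\sqrt{Q_t}$ and $2c_t\sqrt{Q_t}$, and

$$\|N_{t+1}\|\le2(1-\beta)\sqrt{Q_t}. \tag{9}$$

By (6),

$$\langle(N_{t+1}-N_t)\cdot(u_t-\bar u)\rangle=-\langle N_{t+1}\cdot(u_{t+1}-u_t)\rangle+o(1).$$

Cauchy–Schwarz and (8) bound the contribution of the deviations by $2\langle Q_t\rangle^{1/2}\big(\beta D+(1-\beta)\delta\big)+o(1)$.

**Step 4: combine.** The three steps give

$$\langle R_t\rangle\le5\beta H+2\sqrt{\beta\langle Q_t\rangle}\,\Phi+o(1).$$

Apply Lemma A.3, and then (3). □

*Proof of Corollary 4.6.* Let $K_t$ be the task length. Given that iterate $k$ has been reached, continuing is $K$ times as likely as stopping. Hence, for any nonnegative $F$ fixed at the start of the task,

$$\mathbb EF(z_{t+1})=\frac1K\,\mathbb E\sum_{k<K_t}F(w_{t,k}).$$

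Take $F$ to be the left side of the growth condition. Put $e_b^2=\langle\|\hat z_{t+1,b}-u_{t,b}\|^2\rangle$, so that $D_{z,b}\le D_b+e_b$. Theorem 4.5 gives

$$\langle f_t(z_{t+1})-f_t(u_t)\rangle+\mu\sum_be_b^2\le\frac{4\kappa}K\sum_b\sqrt{\Lambda_b}\,\big(16\Phi_b+15\sqrt\beta\,e_b\big)+o(1).$$

Finish with $60\kappa\sqrt{\beta\Lambda_b}\,e_b/K\le\mu e_b^2+900\kappa^2\beta\Lambda_b/(\mu K^2)$. □

## B OPTIMALITY IN A COMMON BASIN

### B.1 Upper bound

*Proof of Theorem 4.7.*

**Step 1: the iterates stay in $\mathcal C$.** The cone is closed under averaging and rescaling. One SGD step turns $w$ by at most $\arctan(\gamma G)<\pi/12$. It therefore cannot leave $\mathcal C$ from an angle below $\pi/6$.

At larger angles, let $\alpha=\|v\|/\|w\|^2\le1/4$. By (b),

$$\hat w^+\cdot\bar u\ge\frac{\hat w\cdot\bar u+\alpha/8}{1+\alpha^2/2}\ge\hat w\cdot\bar u .$$

So all states remain in $\mathcal C$. Any two vectors in $\mathcal C$ have nonnegative inner product.

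**Step 2: the slow anchor bounds the norm.** Let $\varrho=(\Lambda/\beta)^{1/4}$ and $W_t=\|z_{t+1}\|^4-2\|x_t\|^4$. By Step 1, $\|x_t\|\ge(1-c_{t-1})\|x_{t-1}\|$. For large $t$ we also have $(2-\beta)(1-c_{t-1})^4\ge2(1-\beta)$. For such $t$,

$$W_t\le(1-\beta)\|z_t\|^4-(2-\beta)\|x_t\|^4+\Lambda\le(1-\beta)W_{t-1}+\Lambda .$$

With Lemma A.1, this gives $W_t\le2\varrho^4$ beyond a deterministic index $t_1$. Since $\|x_t\|\le\sqrt2\,x_t\cdot\bar u$, it follows that

$$\|w_{t,k}\|\le\omega_t:=2(x_t\cdot\bar u+\varrho)\qquad(t\ge t_1).$$

By (3), $\langle Q_t\rangle\le4\varrho^4+o(1)$, and hence $H\le4\varrho^2+o(1)$. Therefore

$$\langle\omega_t^2\|h_t\|^2\rangle^{1/2}\le2\langle Q_t\rangle^{1/2}+2\varrho\sqrt H\le8\varrho^2+o(1). \tag{10}$$

**Step 3: reduce to task boundaries.** By (a), $p_{t,k}:=-\bar v_{t,k}\cdot u_t\ge0$. Both $\omega_t$ and $u_t$ are fixed when the task begins. So for $t\ge t_1$,

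$$\mathbb E\sum_kp_{t,k}\le\mathbb E\sum_k\frac{\omega_tp_{t,k}}{\|w_{t,k}\|}=\mathbb E\,\omega_t(z_{t+1}-w_{t,0})\cdot u_t\le\mathbb E\,\omega_t(z_{t+1}-y_t)\cdot u_t .$$

The last inequality uses $\hat y_t\cdot u_t\ge0$. Tasks before $t_1$ contribute $o(1)$ to the averages.

**Step 4: sum over tasks.** Let $n_t=y_t-x_t$. By (4), $\|n_{t+1}\|\le(1-\beta)\|h_t\|$ and

$$z_{t+1}-y_t=\beta h_t+(1-\beta)c_th_t+(n_{t+1}-n_t).$$

We take the inner product of each term with $\omega_tu_t$ and average.

For the first term, Lemma A.2 with $F(x)=(x\cdot\bar u+\varrho)^2$ gives $\langle\omega_th_t\cdot\bar u\rangle=o(1)$. By (10), this term contributes at most $8\varrho^2\beta D+o(1)$.

The second term contributes $o(1)$, by (10) and $\langle c_t^2\rangle\to0$.

By (6), the third term contributes

$$-\langle\omega_tn_{t+1}\cdot(u_{t+1}-u_t)\rangle-\langle(\omega_{t+1}-\omega_t)\,n_{t+1}\cdot u_{t+1}\rangle+o(1).$$

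The first average contributes at most $8\varrho^2(1-\beta)\delta+o(1)$. The second is $o(1)$ by (8), since $|\omega_{t+1}-\omega_t|\le2c_t\|h_t\|$.

Altogether, $\langle\sum_kp_{t,k}\rangle\le8\sqrt\Lambda\,\Phi+o(1)$, and (a) gives the first claim. The second follows from $\Lambda\le5KG^2$ and $\Phi\le2\sqrt{D_0\delta_0}$. □

### B.2 Lower bounds

*Proof of Theorem 4.8.* Let $\theta\in(-\pi,\pi]$ be the signed angle from $\bar u=\hat w_0$. Put $J=\lceil D_0/\delta_0\rceil\le2D_0/\delta_0$, and group the tasks into epochs of length $2J$. Task $i$ of epoch $j$ has target angle

$$\theta_t=\chi_jb_i,\qquad b_i=D_0\big(1-|i-J|/J\big),\qquad\chi_j\in\{-1,1\}.$$

Then $D\le D_0$ and $\delta\le\delta_0$, and the $b_i$ have mean $D_0/2$. For $\varepsilon\in(0,1]$, let

$$f_t(\theta)=\varepsilon G|\theta-\theta_t|+(1-\varepsilon)G\,(|\theta|-\pi/6)_+ .$$

The gradient sample is $\pm G$ times the unit tangent. Its mean is $G\operatorname{sign}\theta$ if $|\theta|\ge\pi/6$, and $\varepsilon G\operatorname{sign}(\theta-\theta_t)$ otherwise, with $\operatorname{sign}0=1$. This mean is a subgradient of the convex function $f_t$, and Assumption 4.2 holds.

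Because $c_t$ is monotone, replacing a bounded sequence by its epoch means changes its weighted average by $o(1)$.

**Part 1.** Draw the $\chi_j$ independently and uniformly, and take $\varepsilon=1/(4\sqrt{JK})$. Condition on earlier epochs and on the learner's internal randomness.

Between the two values of $\chi_j$, each observation has conditional KL divergence at most $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$. An epoch has $2JK$ observations, so the total divergence is at most $3/8$. By Pinsker's inequality, the total variation distance is at most $1/2$.

At every step, the learner therefore has $\chi_j\theta\le0$ with probability at least $1/4$. On that event it loses at least $\varepsilon Gb_i$. Its mean loss is thus at least

$$\varepsilon GD_0/8\ge\tfrac1{46}G\sqrt{D_0\delta_0/K}.$$

**Preliminaries for parts 2–4.** Take $\varepsilon=1$ and every $\chi_j=1$. Write $\nu_k=\|w_{t,k}\|^2/G$, which is at least $4$ under the floor. Step $k$ turns the iterate by $\alpha_k=\arctan(1/\nu_k)$, and $\nu_{k+1}=\nu_k+1/\nu_k$.

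Pairing task $i$ with task $i+J$ shows that every fixed $\theta$ satisfies

$$\frac1{2J}\sum_{i=1}^{2J}|\theta-b_i|\ge\frac{D_0}{2J}\sum_{i=1}^J\Big|\frac{2i}J-1\Big|\ge\frac{D_0}4. \tag{11}$$

**Part 2.** Under warm starting, $\nu^2$ grows by at least $2$ per step. The total turn within an epoch therefore tends to zero, and (11) gives the claim.

**Part 3.** Let $d_k$ be the angular error at step $k$, and let $d=d_0\le\pi/4+1/2<1.3$. We claim that

$$\sum_{k<K}d_k\ge d\sqrt K/12. \tag{12}$$

We may assume $d>0$. If $\nu_0\ge\sqrt K/d$, every turn is at most $d/\sqrt K$. Then $d_k\ge d/2$ for $0\le k\le\sqrt K/2$, which gives (12).

Otherwise, $\nu_k^2\le K/d^2+3K\le6.25K/d^2$, so $\alpha_k\ge0.9/\nu_k\ge d/(3\sqrt K)$. Summing $d_k+d_{k+1}\ge\alpha_k$ over $k\le K-2$ again gives (12).

For $\beta=1$, task $t$ starts in direction $\hat x_t$. Inside the cone, $\|x_t\|\ge\min(r,\|w_0\|)/\sqrt2$. Also, $\|z_{t+1}\|\le\|x_t\|+\Lambda^{1/4}$. Hence $\hat x_t$ moves by $O(c_t)$ per task and is asymptotically constant within an epoch. Combine (11) and (12).

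**Part 4.** Set every $\theta_t=0$. A fixed starting norm gives the same $\alpha_0>0$ in every task. Since $d_0+d_1\ge\alpha_0$, we get $\mathcal E_T\ge G\alpha_0/K$. For PAI, apply Theorem 4.7 with $D=\delta=0$. □

## C SMOOTH NONCONVEX TASKS

### C.1 Proof of Theorem 4.9

Along an SGD step, no block is shorter than at the start of the step. Scale invariance and Taylor's theorem therefore give

$$f_t(w^+)\le f_t(w)-\sum_b\frac{\nabla_bf_t(\hat w)\cdot v_b}{\|w_b\|^2}+\frac L2\sum_b\frac{\|w_b^+-w_b\|^2}{\|w_b\|^2}. \tag{13}$$

**Part 1.** Homogeneity gives $\nabla^2f_t(\hat w)\hat w=-\nabla f_t(\hat w)$. So $f_t$ is $L$-Lipschitz in the angle, and $\phi_k:=f_t(w_{t,k})-f_t(z_{t+1})\le\pi L$. Multiply (13) by $\|w\|^2$ and sum by parts:

$$\sum_k\nabla f_t(\hat w_{t,k})\cdot v_{t,k}\le\sum_k\|w_{t,k}\|^2(\phi_k-\phi_{k+1})+\frac L2V_t\le\|y_t\|^2\phi_0+\Big(\pi+\frac12\Big)LV_t .$$

Let $S_t=\|P(z_{t+1})-P(y_t)\|$. Then $V_t\le S_t$. Since $\|z_{t+1}\|\ge\|y_t\|$, we also have

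$$\|y_t\|^2\phi_0\le\tfrac\pi2L\|y_t\|^2\|\hat z_{t+1}-\hat y_t\|\le\tfrac\pi2LS_t .$$

Moreover, $S_t\le2\sqrt{Q_t}+\|N_t\|$. By (6) and (9), $\langle S_t\rangle\le4\langle Q_t\rangle^{1/2}+o(1)$. Taking expectations and applying (3),

$$K\langle\Gamma_t\rangle\le42L\sqrt{\bar A/\beta}+o(1),\qquad \bar A\le4K\big(\langle\Gamma_t\rangle+\sigma^2\big)+\Lambda_0 .$$

Solving for $\langle\Gamma_t\rangle$ proves the claim.

**Part 2.** We combine Lemma A.1 with the argument of Arora et al. (2019). For one block, the ratios $\xi_k=\|w_{t,k+1}-w_{t,k}\|^2/\|w_{t,k}\|^2$ satisfy $\xi_k\le\gamma^2G^2$ and

$$\prod_k(1+\xi_k)=\frac{\|z_{t+1}\|^2}{\|w_{t,0}\|^2}\le\sqrt{1+\gamma^2\Lambda}.$$

Since $\xi\le(1+\xi)\log(1+\xi)$, their sum is at most $\frac12(1+\gamma^2G^2)\log(1+\gamma^2\Lambda)$. Sum (13) over the task and take expectations. Then bound each $\|w_b\|^2$ by the pathwise form of Lemma A.1. □

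### C.2 Scope and boundary cases

The results concern exactly scale-invariant blocks trained by SGD, without momentum or weight decay. They do not address Adam or the spectral hypothesis of Anonymous (2027). Stability here means keeping and refining what the tasks share; we do not bound the loss on a specified earlier task.

Apart from Theorem 4.9(2), the guarantees are long-run averages. For $c_t=1/t$, our error terms vanish only as a negative power of $\log T$. For $c_t=t^{-\alpha}$ with $0<\alpha<1$, they vanish polynomially.

The bound in terms of $\Phi$ holds for every $\beta>0$ without knowledge of $D$ or $\delta$. Attaining the minimax rate requires choosing $\beta$ within a constant factor of $\delta_0/D_0$.
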